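# A sequential cubic regularisation algorithm with near-optimal evaluation complexity for smooth convex programs with many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Methods of sequential quadratic programming type see the curvature of the constraints only through the Hessian of the Lagrangian. We determine the cost of this restriction for convex programs with many constraints and with bounded, Lipschitz continuous Hessians. One evaluation returns all function values, all gradients and one Lagrangian Hessian. Given a bound on the distance to a solution, a deterministic sequential cubic regularisation algorithm with exactly solved convex subproblems finds an $\epsilon$-feasible, $\epsilon$-optimal point in $O((\ln(m+1)/\epsilon)^{1/3})$ evaluations, up to logarithmic factors, where $m$ is the number of constraints. No constraint qualification is needed. Conversely, when the numbers of variables and constraints exceed fixed powers of $1/\epsilon$, every method, even a randomised one, needs $\Omega(\epsilon^{-1/3})$ evaluations on some quadratically constrained problem. In this regime the optimal exponent is therefore $1/3$, whereas it is $2/7$ without constraints.

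**Keywords** convex programming · cubic regularisation · sequential quadratic programming · evaluation complexity · lower bounds

**Mathematics Subject Classification (2020)** 65K05 · 90C25 · 90C55 · 90C60

## 1 Introduction

Newton-type solvers for nonlinear programming usually obtain their data in the same way. The solver supplies a point and a vector of multipliers, and it receives the function values, the gradients and the Hessian of the Lagrangian. Sequential quadratic programming (SQP) methods, including the filter method of Fletcher and Leyffer [11], and interior-point methods work with this information.

Cubic regularisation was analysed by Nesterov and Polyak [19], and its adaptive form by Cartis et al. [6]. Pei et al. [20] combined a cubic term with linearised equality constraints, one Lagrangian Hessian and a filter, and proved global convergence. Dimou and O'Neill [9] showed that a method of this kind keeps the unconstrained nonconvex rate $O(\epsilon^{-3/2})$ under the linear independence constraint qualification. Hamaguchi et al. [12] proved that this rate is lost when the constraints are accessed through projections and the projections are counted.

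For unconstrained convex problems the optimal second-order rate is $\epsilon^{-2/7}$ [1,2,15]. Less is known with $m$ nonlinear convex constraints. Linearising all functions and accelerating gives the order $\epsilon^{-1/2}$, up to logarithms, for any $m$ [17, Sect. 2.3]. Second-order saddle point methods apply when the multipliers are bounded, with exponents such as $2/3$ [14] and $4/7$ [7]. Interior-point methods need self-concordance, and their standard bounds grow like $\sqrt m$ [18]. The methods of Doikov and Nesterov [10] use every constraint Hessian separately. The closest result is due to Carmon et al. [5], who minimise a maximum of smooth convex functions with about $\epsilon^{-1/3}$ full Jacobians and a further $\epsilon^{-2}$ evaluations of single functions and gradients.

This paper asks whether the information used in [20] is enough to retain the unconstrained rate on convex programs. Let $L$ bound the Hessians, let $M$ be their Lipschitz constant, let $R$ be a known bound on the distance to a solution, and put $\kappa=LR^2/\epsilon$. We prove two results.

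- Up to logarithmic factors, $1+(\kappa\ln(m+1))^{1/3}+(MR^3/\epsilon)^{2/7}$ evaluations suffice (Theorem 1).
- If $\kappa$ is large and there are $n\ge\kappa^{14}$ variables and $m\ge\kappa^{23}$ constraints, every randomised method needs $\Omega(\min\{(\kappa\ln m/\ln\kappa)^{1/3},\kappa^{1/2}\})$ evaluations, already for $M=0$ (Theorem 2).

The hard problems are quadratic, so their separate Hessians, together with values and gradients at a single point, would determine them completely. The loss comes from merging those Hessians into one matrix.

The algorithm uses a search over objective levels [17], exponential smoothing [16], and acceleration over small balls [3] with damped momentum [2]. The radius of the balls and the form of the accelerated scheme follow [5]. The new step is that logarithmically many evaluations solve the problem on each ball. The multipliers may change by arbitrarily large factors on such a ball, so the Hessian stability used in [3,13] is not available. We control their change in the Hellinger distance instead.

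The lower bound spreads a chain over randomly indexed constraints, as in [4], and masks it with Gaussian matrices, as is done for eigenvalue problems in [21]. The new difficulty is that each evaluation returns a whole Jacobian and a whole Hessian.

Section 2 describes the algorithm and Section 3 bounds its complexity. Section 4 proves the lower bound, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, and $e_j$ is the $j$th coordinate vector. From Section 2 on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Accelerated sequential cubic regularisation algorithm

We study the convex program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\qquad c_j(x)\le0,\quad j=1,\dots,m, \tag{1}$$

with $m\ge1$ and optimal value $f^*$. Affine equalities may be written as pairs of inequalities. Put $c_0=f$ and $h(x)=\max\{0,c_1(x),\dots,c_m(x)\}$. A point $x$ is an *$\epsilon$-solution* if $h(x)\le\epsilon$ and $f(x)\le f^*+\epsilon$.

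An *evaluation* at $(x,\lambda)\in\mathbb R^n\times\mathbb R^{m+1}$ returns

$$c_j(x),\ \nabla c_j(x)\quad(0\le j\le m)\qquad\text{and}\qquad\sum_{j=0}^m\lambda_j\nabla^2c_j(x).$$

We count evaluations only. A starting point $\bar x$ and a radius $R$ are given, and we write $B=\{x:\|x-\bar x\|\le R\}$ and $g_0=\max_{0\le j\le m}\|\nabla c_j(\bar x)\|$.

For a level $t\in\mathbb R$, let $F(x)=(f(x)-t,c_1(x),\dots,c_m(x))^T$, with Jacobian $A(x)$. Define

$$\mu=\frac{\epsilon}{4\ln(m+1)},\qquad S(a)=\mu\ln\sum_{j=0}^m e^{a_j/\mu},\qquad\phi_t(x)=S(F(x)).$$

The function $S$ is convex and increasing in each argument. Its gradient is the probability vector with entries proportional to $e^{a_j/\mu}$, and

$$\max_ja_j\le S(a)\le\max_ja_j+\epsilon/4. \tag{2}$$

We minimise $\phi_t$ through local problems. Given a compact convex set $C\subset B$, a point $y\in C$ and $r,\nu>0$, let

$$D=\{z\in C:\|z-y\|<r\},\qquad\gamma(z)=1-\frac{\|z-y\|^2}{r^2},\qquad\omega(z)=-\frac{\nu r^2}{2}\ln\gamma(z).$$

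Then $\nabla\omega(z)=\nu(z-y)/\gamma(z)$, the function $\omega$ is $\nu$-strongly convex, and $\omega(z)\to\infty$ as $\|z-y\|\to r$. Hence $\psi=\phi_t+\omega$ has a unique minimiser $\hat z$ on $D$.

At $z\in D$ we take $\lambda=\nabla S(F(z))$ and $H=\sum_j\lambda_j\nabla^2c_j(z)$, which costs at most two evaluations. The step is the unique solution of the convex subproblem

$$\underset{d:\ z+d\in D}{\text{minimize}}\quad q(d)=S\big(F(z)+A(z)d\big)+\frac32d^THd+\frac\sigma2\|d\|^3+\omega(z+d), \tag{3}$$

where $\sigma=\nu/r$. As in [20], the constraints are linearised and their curvature enters only through $H$. The usual coefficient of $d^THd$ is tripled to absorb the change in the multipliers.

A single parameter $\tau\in(0,1]$ determines

$$r=R\tau^{3/2},\qquad V=g_0R+\epsilon\tau^{-3},\qquad J=\lceil144\ln(24V/\epsilon)\rceil. \tag{4}$$

**Algorithm 1: Minimisation at level $t$.**

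**Step 0.** Set $x=\bar x$ and $E=V$.

**Step 1.** If $E\le\epsilon/4$, return $x$. Otherwise set $\nu=\tau E/r^2$, $x_0=x$ and $v_0=\bar x$.

**Step 2.** For $k=0,\dots,\lceil4/\tau\rceil-1$, do the following.

2.1 Set $y=(1-\tau)x_k+\tau v_k$ and $C=(1-\tau)x_k+\tau B$.

2.2 Set $z=y$. Then, $J$ times, solve (3) and replace $z$ by $z+d$.

2.3 Set $v_{k+1}=v_k+(z-y)/\tau$ and $x_{k+1}=x_k+\gamma(z)(z-x_k)$.

**Step 3.** Let $x$ be a point with least $\phi_t$ among $x_0,\dots,x_{\lceil4/\tau\rceil}$. Halve $E$ and go to Step 1.

Since $z=(1-\tau)x_k+\tau v_{k+1}\in C$, all points $v_k$ and $x_k$ stay in $B$. The outer algorithm searches for the level and adapts $\tau$. Its filter serves only to record the best points found.

**Algorithm 2: Accelerated sequential cubic regularisation.**

**Step 0.** Given $\bar x$, $R$ and $\epsilon$, set $\tau=1$ and $\mathcal F=\varnothing$.

**Step 1.** Compute (4). Set $t_\pm=f(\bar x)\pm V$ and $t=t_+$.

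**Step 2.** Obtain $x$ from Algorithm 1. Store $x$ and its pair $(h(x),f(x))$ in $\mathcal F$, and discard dominated pairs.

**Step 3.** If $\phi_t(x)\le\epsilon/2$, set $t_+=t$. Otherwise set $t_-=t$.

**Step 4.** If $t_+-t_->\epsilon/2$, set $t=(t_-+t_+)/2$ and go to Step 2. Otherwise halve $\tau$ and go to Step 1.

The *incumbent* is the stored point with least $f$ among those with $h\le\epsilon$. The work done with one value of $\tau$ is called a *cycle*.

## 3 Global complexity

**Assumptions G.**

(G1) Problem (1) has a solution $x^*\in B$.

(G2) The functions $c_0,\dots,c_m$ are convex and twice continuously differentiable, and $\|\nabla^2c_j\|\le L$ on $B$.

(G3) Each $\nabla^2c_j$ is Lipschitz continuous on $B$ with constant $M$.

We call $\tau$ *admissible* if

$$48\ln(m+1)LR^2\tau^3\le\epsilon\qquad\text{and}\qquad4MR^3\tau^{7/2}\le\epsilon. \tag{5}$$

In that case $2Lr^2\le\mu/6$, and $\sigma=E/(R^3\tau^{7/2})\ge M$ because $E>\epsilon/4$. Also $g_0+LR\le V/R$, so $f$ and $\phi_t$ are $(V/R)$-Lipschitz on $B$.

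If $z$ and $z+d$ lie in $D$, then $\|d\|\le2r$. For admissible $\tau$, the remainder $\rho(d)=F(z+d)-F(z)-A(z)d$ therefore satisfies

$$0\le\rho_j(d)\le\frac\mu6,\qquad\Big|\lambda^T\rho(d)-\frac12d^THd\Big|\le\frac\sigma6\|d\|^3. \tag{6}$$

### 3.1 Preliminary results

The first lemma compares the weights that two multiplier vectors give to a remainder. Write

$$\Delta(a,b)=S(a)+S(b)-2S\Big(\frac{a+b}2\Big).$$

**Lemma 1** *Let $a,b,\rho\in\mathbb R^{m+1}$ with $0\le\rho_j\le\mu/6$ for all $j$. Then*

$$\nabla S(b)^T\rho\le2\nabla S(a)^T\rho+\tfrac13\Delta(a,b), \tag{7}$$

$$\tfrac23\nabla S(a+\rho)^T\rho\le S(a+\rho)-S(a)\le\tfrac32\nabla S(a)^T\rho. \tag{8}$$

*Proof* Let $\alpha=\nabla S(a)$ and $\beta=\nabla S(b)$. The definition of $S$ gives $\sum_j\sqrt{\alpha_j\beta_j}=e^{-\Delta(a,b)/(2\mu)}$. Hence

$$\sum_j\big(\sqrt{\alpha_j}-\sqrt{\beta_j}\big)^2=2-2e^{-\Delta(a,b)/(2\mu)}\le\frac{\Delta(a,b)}\mu.$$

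Multiplying $\beta_j\le2\alpha_j+2(\sqrt{\alpha_j}-\sqrt{\beta_j})^2$ by $\rho_j$ and summing proves (7).

By convexity, $S(a+\rho)-S(a)$ lies between $\nabla S(a)^T\rho$ and $\nabla S(a+\rho)^T\rho$. Moreover, $\nabla S(a+\rho)\le e^{1/6}\nabla S(a)\le\frac32\nabla S(a)$ componentwise. This proves (8). ∎

The next lemma shows that every step achieves half of its predicted reduction.

**Lemma 2** *Suppose that Assumptions G and (5) hold, and let $d$ solve (3). Then*

$$\psi(z)-\psi(z+d)\ge\tfrac12\big(q(0)-q(d)\big).$$

*Proof* Put $a=F(z)$, $b=a+A(z)d$ and $\rho=\rho(d)$. By (8), (7) and (6),

$$\phi_t(z+d)-S(b)\le3\lambda^T\rho+\tfrac12\Delta(a,b)\le\tfrac32d^THd+\tfrac\sigma2\|d\|^3+\tfrac12\Delta(a,b).$$

Thus $\psi(z+d)\le q(d)+\frac12\Delta(a,b)$. All terms of $q$ are convex and $d$ minimises $q$, so

$$\Delta(a,b)\le q(0)+q(d)-2q(d/2)\le q(0)-q(d).$$

The claim follows because $q(0)=\psi(z)$. ∎

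The predicted reduction is in turn a fixed fraction of the remaining gap.

**Lemma 3** *Under the hypotheses of Lemma 2,*

$$\psi(z+d)-\psi(\hat z)\le\tfrac{35}{36}\big(\psi(z)-\psi(\hat z)\big).$$

*Proof* Let $s=\hat z-z$, $\Theta=\psi(z)-\psi(\hat z)$ and $\rho=\rho(s)$. The components of $F$ are convex, $S$ is increasing and $\omega$ is convex. Therefore

$$\Delta(F(z),F(\hat z))\le\psi(z)+\psi(\hat z)-2\psi(z+s/2)\le\Theta.$$

Using (8), (7) and (6) in this order, we get

$$\begin{aligned}\phi_t(\hat z)-S(F(z)+A(z)s)&\ge\tfrac23\nabla S(F(\hat z))^T\rho\ \ge\ \tfrac13\lambda^T\rho-\tfrac19\Theta\\&\ge\tfrac16s^THs-\tfrac{\sigma}{18}\|s\|^3-\tfrac19\Theta.\end{aligned}$$

Equivalently,

$$S(F(z)+A(z)s)+\omega(\hat z)-q(0)\le-\tfrac89\Theta-\tfrac16s^THs+\tfrac\sigma{18}\|s\|^3.$$

The first and last terms of $q$ are convex, so

$$\begin{aligned}q(s/9)-q(0)&\le\tfrac19\Big(-\tfrac89\Theta-\tfrac16s^THs+\tfrac\sigma{18}\|s\|^3\Big)+\tfrac1{54}s^THs+\tfrac{\sigma}{1458}\|s\|^3\\&=-\tfrac8{81}\Theta+\tfrac5{729}\sigma\|s\|^3.\end{aligned}$$

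Strong convexity and $\|s\|\le2r$ give $\sigma\|s\|^3\le2\nu\|s\|^2\le4\Theta$. Hence $q(0)-q(d)\ge\frac{52}{729}\Theta\ge\Theta/18$, and Lemma 2 completes the proof. ∎

### 3.2 Acceleration

Fix $t$ and let $u$ minimise $\phi_t$ over $B$. We first check that $J$ steps solve the local problem accurately enough.

**Lemma 4** *Suppose that Assumptions G and (5) hold. Let $z$ be the result of Step 2.2 of Algorithm 1, and let $a=(1-\tau)x_k+\tau u$. Then*

$$\Gamma(z):=\gamma(z)\big(\phi_t(z)-\phi_t(a)\big)-\nu(z-y)^T(a-z)\le\frac{\tau E}4.$$

*Proof* Since $a\in C$ and $\|\hat z-y\|<r$, the direction $a-\hat z$ is feasible at $\hat z$. Thus $\nabla\psi(\hat z)^T(a-\hat z)\ge0$. Multiplying by $\gamma(\hat z)$ and using the convexity of $\phi_t$ gives $\Gamma(\hat z)\le0$.

The set $C$ has diameter $2\tau R$, and $E\le V$. On $D$ we therefore have

$$\|\nabla\Gamma\|\le\frac{4\tau V}r+\frac VR+4\nu\tau R\le\frac{9V}r.$$

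Also $\psi(y)-\psi(\hat z)\le\phi_t(y)-\phi_t(\hat z)\le2\tau V$. Lemma 3 and strong convexity yield

$$\frac{\|z-\hat z\|^2}{r^2}\le\frac{4V}Ee^{-J/36}\le\frac{4V}E\Big(\frac\epsilon{24V}\Big)^4\le\Big(\frac{\tau E}{36V}\Big)^2.$$

The last step uses $E\ge\epsilon/4$ and $\tau^2\ge\tau^3\ge\epsilon/V$. Hence $\Gamma(z)\le9V\|z-\hat z\|/r\le\tau E/4$. ∎

Each pass through Steps 1–3 now halves the bound on the gap.

**Lemma 5** *Suppose that Assumptions G and (5) hold. Then the output of Algorithm 1 satisfies $\phi_t(x)\le\phi_t(u)+\epsilon/4$.*

*Proof* We show that $\phi_t(x)-\phi_t(u)\le E$ whenever Step 1 is entered. Initially this follows from the Lipschitz bound. Assume it at the start of a pass, and put

$$P_k=\phi_t(x_k)-\phi_t(u),\qquad\Pi_k=P_k+\frac E{2R^2}\|u-v_k\|^2.$$

Then $\Pi_0\le3E/2$. Write $\gamma=\gamma(z)$. Convexity gives $\phi_t(x_{k+1})\le(1-\gamma)\phi_t(x_k)+\gamma\phi_t(z)$ and $\phi_t(a)\le\phi_t(x_k)-\tau P_k$. By Lemma 4,

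$$P_{k+1}\le(1-\gamma\tau)P_k+\frac\nu2\big(\|a-y\|^2-\|a-z\|^2-\|z-y\|^2\big)+\frac{\tau E}4.$$

Here $a-y=\tau(u-v_k)$, $a-z=\tau(u-v_{k+1})$, $\nu\tau^2=E/R^2$ and $\nu\|z-y\|^2=(1-\gamma)\tau E$. Consequently

$$\Pi_{k+1}\le\Pi_k-\gamma\tau P_k-(1-\gamma)\frac{\tau E}2+\frac{\tau E}4.$$

Suppose that $P_k>E/2$ for all $k\le\lceil4/\tau\rceil$. Then $\Pi_k$ falls by at least $\tau E/4$ at each iteration, so $P_{\lceil4/\tau\rceil}\le\Pi_{\lceil4/\tau\rceil}\le E/2$, a contradiction. The point selected in Step 3 thus has gap at most $E/2$. ∎

### 3.3 Feasibility and optimality

We can now prove the upper bound.

**Theorem 1** *Suppose that Assumptions G hold and that the subproblems (3) are solved exactly. Let*

$$N_*=1+\Big(\frac{LR^2\ln(m+1)}\epsilon\Big)^{1/3}+\Big(\frac{MR^3}\epsilon\Big)^{2/7}.$$

*After $O\big(N_*\ln^3(2+N_*+g_0R/\epsilon)\big)$ evaluations, the incumbent of Algorithm 2 is an $\epsilon$-solution, and it remains one.*

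*Proof* Consider a cycle with admissible $\tau$. If $t\ge f^*$, then $\phi_t(x^*)\le\epsilon/4$ by (2), so Lemma 5 shows that the test in Step 3 is passed. Initially $t_-\le f^*\le t_+$. Hence the first test is passed, and $t_-\le f^*$ holds throughout the cycle.

At the end of the cycle, $t_+\le f^*+\epsilon/2$ and some computed point satisfies $\phi_{t_+}(x)\le\epsilon/2$. By (2), it has $h(x)\le\epsilon/2$ and $f(x)\le f^*+\epsilon$. From then on the filter contains this point or one that dominates it.

Any cycle, admissible or not, calls Algorithm 1 at most $1+\lceil\log_2(4V/\epsilon)\rceil$ times. Each call makes at most $\lceil\log_2(4V/\epsilon)\rceil$ passes of $O(J/\tau)$ evaluations. A cycle thus costs $O(\tau^{-1}\ln^3(24V/\epsilon))$. By (5), the first admissible $\tau$ satisfies $\tau^{-1}\le8N_*$. Summing over $\tau=1,\frac12,\frac14,\dots$ gives the bound. ∎

The algorithm does not use $L$ or $M$. If they are known, it can be stopped after the first admissible cycle.

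## 4 Lower bound

A *method* is any measurable, possibly randomised, rule that selects evaluations from the preceding answers and finally outputs a point. It may use arbitrary points, multipliers of either sign and unlimited computation.

We use the following fact [8, Theorem II.13]. If an $a\times a'$ matrix with $a\ge a'$ has independent standard normal entries, then for $s>0$, with probability at least $1-2e^{-s^2/2}$,

$$\text{all its singular values lie in }\big[\sqrt a-\sqrt{a'}-s,\ \sqrt a+\sqrt{a'}+s\big]. \tag{9}$$

We also use the chain rule and Pinsker's inequality for the Kullback–Leibler divergence $\mathrm{KL}$.

### 4.1 The hard problems

Let $1\le p\le T$ be integers, with $T$ larger than a suitable absolute constant. Put

$$N=2T,\qquad n_0=T^{28},\qquad m_0=T^{45},\qquad K=\frac{12(N+1)^3}p,\qquad\eta=\frac1{6N\sqrt{n_0}}.$$

Let $\mathrm{Sym}$ be the space of symmetric $n_0\times n_0$ matrices with the Frobenius inner product. Draw, all independently,

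- vectors $u_0,\dots,u_N\in\mathbb R^{n_0}$ with law $\mathcal N(0,I/n_0)$, which form the columns of $U$;
- indices $j_1,\dots,j_N$, uniform on $\{1,\dots,m_0\}$;
- standard Gaussian elements $G_1,\dots,G_{m_0}$ of $\mathrm{Sym}$.

Define the *links* $w_i=u_{i-1}-u_i$ and the matrices

$$Y_j=K\sum_{i:\,j_i=j}w_iw_i^T+\eta G_j.$$

The problem has one constraint for each set $\mathcal I\subset\{1,\dots,m_0\}$ with $1\le|\mathcal I|\le p$, and hence at most $m_0^p$ constraints:

$$\text{minimize}\ \ f(x)=-4\sqrt{N+1}\,u_0^Tx\quad\text{subject to}\quad c_{\mathcal I}(x)=\|x\|^2-2+\sum_{j\in\mathcal I}x^TY_jx\le0. \tag{10}$$

Let $\mathcal E$ be the event that the singular values of $U$ lie in $[0.9,1.1]$ and that $\|G_j\|\le3\sqrt{n_0}$ for all $j$. Each $G_j$ is distributed as the symmetric part of a matrix with independent standard normal entries. Thus (9) shows that $\Pr(\mathcal E)\to1$ as $T\to\infty$.

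An approximate solution must be correlated with the far end of the chain.

**Lemma 6** *On $\mathcal E$ we have $I\preceq\nabla^2c_{\mathcal I}\preceq13KI$, and (10) has a solution of norm at most $2$. Every $1$-solution $x$ of (10) satisfies*

$$\|x\|^2\le6\qquad\text{and}\qquad u_N^Tx\ge\frac1{4\sqrt{N+1}}. \tag{11}$$

*Proof* On $\mathcal E$ we have $\|\eta\sum_{j\in\mathcal I}G_j\|\le\frac12$ and $\sum_i(w_i^Tx)^2\le4\|U^Tx\|^2\le5\|x\|^2$. This gives the Hessian bounds, and also

$$\tfrac12\|x\|^2\le c_{\mathcal I}(x)+2-K\sum_{i:\,j_i\in\mathcal I}(w_i^Tx)^2\le\tfrac32\|x\|^2. \tag{12}$$

Feasible points therefore have norm at most $2$. There is a point of norm at most $1/0.9$ with $u_l^Tx=(N+1)^{-1/2}$ for every $l$, and it is feasible by (12). Hence a solution exists and $f^*\le-4$.

Let $x$ be a $1$-solution. By (12), $\|x\|^2\le6$, and any $p$ of the numbers $(w_i^Tx)^2$ sum to at most $3/K$. Their total is thus at most $3N/(pK)$. The Cauchy–Schwarz inequality gives

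$$(u_0-u_N)^Tx=\sum_iw_i^Tx\le N\sqrt{\frac3{pK}}\le\frac1{2\sqrt{N+1}}.$$

Since $f(x)\le-3$, we also have $u_0^Tx\ge3/(4\sqrt{N+1})$, and (11) follows. ∎

### 4.2 The information in an evaluation

Consider the following *noisy game*. A player is given $u_0$. In round $k=1,\dots,T$ the player chooses a unit vector $x_k\in\mathbb R^{n_0}$ orthogonal to $x_1,\dots,x_{k-1}$ and a unit vector $\lambda_k\in\mathbb R^{m_0}$, and receives

$$A_k=K\sum_{i=1}^N(w_i^Tx_k)\,e_{j_i}w_i^T+\frac\eta{\sqrt2}\,\Xi_k,\qquad H_k=K\sum_{i=1}^N\lambda_{k,j_i}w_iw_i^T+\eta\,\Xi_k'. \tag{13}$$

Here $\Xi_k\in\mathbb R^{m_0\times n_0}$ and $\Xi'_k\in\mathrm{Sym}$ are standard Gaussian and are drawn afresh in each round. Exact evaluations of (10) are no more informative than this game.

**Lemma 7** *A player can simulate any method that makes $T$ evaluations of (10). The simulation preserves the joint law of $U$ and the evaluation points, and these points lie in the span of $x_1,\dots,x_T$.*

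*Proof* An evaluation at $(x,\lambda)$ is determined by $u_0$, the vectors $Y_jx$ and the matrix $\sum_j\lambda'_jY_j$, where $\lambda'_j=\sum_{\mathcal I\ni j}\lambda_{\mathcal I}$. Orthonormalise the successive points $x$, and separately the successive vectors $\lambda'$. When a vector lies in the span of its predecessors, insert any new orthogonal unit vector. This gives $x_k$ and $\lambda_k$. Let $X_k$ and $\Lambda_k$ be the spans of the first $k$ of them.

Regard $Y=(Y_j)_j$ and $G=(G_j)_j$ as elements of $\mathbb R^{m_0}\otimes\mathrm{Sym}$. Let $\mathrm{Sym}_k$ consist of the symmetric matrices that vanish on $X_k$, and let $W_k=(\Lambda_k^\perp\otimes\mathrm{Sym}_k)^\perp$. The first $k$ evaluations depend on $Y$ only through its projection onto $W_k$. An orthonormal basis of $W_k\cap W_{k-1}^\perp$ consists of

$$a\otimes x_kx_k^T,\qquad a\otimes\frac{x_kv^T+vx_k^T}{\sqrt2},\qquad\lambda_k\otimes Q,$$

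where $a$, $v$ and $Q$ run through orthonormal bases of $\Lambda_{k-1}^\perp$, $X_k^\perp$ and $\mathrm{Sym}_k$.

This basis is determined by the past and is orthogonal to $W_{k-1}$. Given $U$, the indices and the past, the coordinates of $G$ in it are therefore independent standard normals. The corresponding coordinates of $Y$ then have the same conditional law as

$$a^TA_kx_k+\frac\eta{\sqrt2}\xi_a,\qquad\sqrt2\,a^TA_kv,\qquad\operatorname{tr}(QH_k),$$

where the $\xi_a$ are independent standard normals drawn by the player. The player uses these numbers to build the projection of $Y$ and to answer the method. ∎

The main lemma shows that, with high probability, a player advances by at most two links per round.

**Lemma 8** *For every strategy in the noisy game, the event*

$$\mathcal B=\Big\{|u_l^Tx_k|>\frac T{\sqrt{n_0}}\text{ for some }k\text{ and }l\ge2k\Big\}\cup\Big\{|\lambda_{k,j_i}|>T^{-21}\text{ for some }k\text{ and }i>2k\Big\}$$

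*has probability $O(T^{-1/2})$.*

*Proof* We pass to a second experiment, and then to a third in which the estimate is immediate.

*Step 1: replacing the distant links.* Put $b=T^6$. For each link $i$, each of its ends $l\in\{i-1,i\}$ and each round $k$, draw in advance

$$Z_{ilk}=b\,e_{j_i}u_l^T+\text{(an independent standard Gaussian }m_0\times n_0\text{ matrix)}.$$

Let $\theta_{ik}$ be $Kw_i^Tx_k/b$, truncated to the interval $[-\eta/(2\sqrt N),\eta/(2\sqrt N)]$. In the second experiment, whose law we call $\mathbb P$, the answers are

$$\begin{aligned}A_k&=K\sum_{i\le2k}(w_i^Tx_k)e_{j_i}w_i^T+\sum_{i>2k}\theta_{ik}(Z_{i,i-1,k}-Z_{i,i,k})+\Big(\frac{\eta^2}2-2\sum_{i>2k}\theta_{ik}^2\Big)^{1/2}\Xi_k,\\H_k&=K\sum_{i\le2k}\lambda_{k,j_i}w_iw_i^T+\eta\,\Xi'_k.\end{aligned} \tag{14}$$

Condition on $U$, the indices and the history up to the $k$th query, and suppose that this query does not trigger $\mathcal B$. Then $|w_i^Tx_k|\le2T/\sqrt{n_0}$ for $i>2k$. No truncation occurs, because $24KTN^{3/2}=O(T^{11/2})$ is at most $b$ for large $T$. The noise in the matrices $Z_{ilk}$ has not been used before round $k$, so $A_k$ has the same conditional law in (13) and (14).

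The two conditional means of $H_k$ differ by at most $KT^{-21}\sum_i\|w_i\|^2$ in the Frobenius norm. The total variation distance between the two laws is at most this quantity divided by $\eta$. We couple the experiments round by round until $\mathcal B$ occurs. Since $\mathbb E\|w_i\|^2=2$, we obtain

$$\Pr(\mathcal B)\le\mathbb P(\mathcal B)+\frac{2NKT^{-20}}\eta=\mathbb P(\mathcal B)+O(1/T). \tag{15}$$

*Step 2: drawing $U$ gradually.* Let $a_l\le2T$ be the number of matrices $Z_{ilk}$ that contain $u_l$. Given the indices and all these matrices, the vectors $u_l$ are independent with laws $\mathcal N(\bar u_l,I/\pi_l)$, where

$$\pi_l=n_0+a_lb^2,\qquad\bar u_l=\frac b{\pi_l}\sum_{i,k'}Z_{ilk'}^Te_{j_i}.$$

The sum runs over all rounds $k'$ and over $i\in\{l,l+1\}\cap\{1,\dots,N\}$.

The answers (14) up to round $k$ depend on a vector $u_l$ with $l>2k$ only through its components along the orthonormal vectors $x_1,\dots,x_k$. We can therefore generate $\mathbb P$ in the following order.

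(a) Draw the indices, and then the matrices $Z$ from their law given the indices.

(b) Draw $u_0$ from $\mathcal N(\bar u_0,I/\pi_0)$.

(c) In round $k$, after the query, draw $u_l^Tx_k$ from $\mathcal N(\bar u_l^Tx_k,1/\pi_l)$ for every $l\ge2k$.

(d) For $l=2k-1,2k$, draw the components of $u_l$ not yet drawn, from the corresponding projection of $\mathcal N(\bar u_l,I/\pi_l)$. Form (14) and go to the next round.

*Step 3: removing the dependence on distant indices.* Define $\mathbb Q$ by the same procedure with two changes. In (a) the matrices $Z$ are standard Gaussian and independent of the indices. In (c) the means are zero.

Under $\mathbb Q$, everything drawn before the $k$th query uses the indices only through $j_1,\dots,j_{2k-1}$. Hence

$$\text{for }i\ge2k,\ \ j_i\text{ is uniform and independent of }(Z,x_k,\lambda_k). \tag{16}$$

In particular $\mathbb E_{\mathbb Q}\lambda_{k,j_i}^2=1/m_0$ for such $i$. Markov's inequality and the Gaussian tail bound give

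$$\mathbb Q(\mathcal B)\le NT\big(T^{42}/m_0+2e^{-T^2/2}\big)=O(1/T). \tag{17}$$

By the chain rule, only (a) and (c) contribute to $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$.

For (a), condition on the indices, and fix $l$ and one column. Under $\mathbb P$, the $a_l$ entries that contain this coordinate of $u_l$ are centred Gaussian with covariance $I+(b^2/n_0)\mathbf 1\mathbf 1^T$. These groups are independent, and all other entries are independent standard normals. With $s=a_lb^2/n_0$, one group contributes

$$\frac12\Big(\ln(1+s)-\frac s{1+s}\Big)\le\frac{s^2}4.$$

There are $(N+1)n_0$ groups, so (a) contributes $O(T^3b^4/n_0)=O(1/T)$.

One draw in (c) contributes the $\mathbb Q$-expectation of

$$\frac{\pi_l}2(\bar u_l^Tx_k)^2\le\frac{b^2a_l}{2n_0}\sum_{i,k'}\big(e_{j_i}^TZ_{ilk'}x_k\big)^2.$$

Here $i\ge l\ge2k$. By (16), each square has expectation

$$\frac1{m_0}\mathbb E_{\mathbb Q}\|Z_{ilk'}x_k\|^2\le\frac1{m_0}\mathbb E_{\mathbb Q}\|Z_{ilk'}\|^2=O(1),$$

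where we used (9) and $m_0\ge n_0$. There are at most $NT$ draws, so (c) contributes $O(T^4b^2/n_0)=O(T^{-12})$.

Thus $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=O(1/T)$. Pinsker's inequality, (15) and (17) prove the lemma. ∎

### 4.3 The optimal exponent

It remains to choose $p$ and $T$ and to rescale.

**Theorem 2** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa=LR^2/\epsilon\ge\kappa_0$, $n\ge\kappa^{14}$ and $m\ge\kappa^{23}$. Consider the problems (1) with a linear objective and convex quadratic constraints that satisfy Assumptions G and $g_0\le LR$. A method that returns an $\epsilon$-solution of each of them with probability at least $1/2$ makes*

$$\Omega\left(\min\left\{\Big(\frac{\kappa\ln m}{\ln\kappa}\Big)^{1/3},\ \kappa^{1/2}\right\}\right)$$

*evaluations in the worst case.*

*Proof* We may assume that $\bar x=0$. Choose

$$p=\min\left\{\Big\lfloor\frac{\ln m}{23\ln\kappa}\Big\rfloor,\ \Big\lfloor\Big(\frac\kappa{17000}\Big)^{1/2}\Big\rfloor\right\},\qquad T=\Big\lfloor\Big(\frac{p\kappa}{17000}\Big)^{1/3}\Big\rfloor.$$

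Then $1\le p\le T\le\sqrt\kappa$, so $n_0\le n$ and $m_0^p\le m$. Moreover, $T$ has the order stated in the theorem, and it is as large as we wish if $\kappa_0$ is large.

Replace each function $c$ in (10), including the objective, by $x\mapsto\epsilon\,c(2x/R)$. On $\mathcal E$, Lemma 6 shows that the new problem is convex, has a solution in $B$, and has Hessians of norm at most

$$\frac{52K\epsilon}{R^2}\le\frac{624\cdot27\,T^3\epsilon}{pR^2}\le L.$$

Also $g_0\le9\sqrt{N+1}\,\epsilon/R\le LR$. Its $\epsilon$-solutions correspond to the $1$-solutions of (10). We reach the sizes $n$ and $m$ by adding unused variables and repeating constraints, which gives a method no further information.

Suppose that a method always makes fewer than $T$ evaluations. Extend it arbitrarily to problems outside the class, and count its output $x$, in the scale of (10), as the $T$th evaluation point. Lemmas 7 and 8, with $l=N=2T$, show that with probability $1-O(T^{-1/2})$,

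$$|u_N^Tx|\le\|x\|\Big(\sum_{k\le T}(u_N^Tx_k)^2\Big)^{1/2}\le\|x\|\sqrt{T^3/n_0}.$$

For large $T$ this is incompatible with (11). Since $\Pr(\mathcal E)\to1$, the probability of success conditional on $\mathcal E$ is less than $1/2$. Hence it is less than $1/2$ on at least one fixed problem of the class. ∎

The two theorems match over a wide range of $m$.

**Corollary 1** *Let $\kappa\ge\kappa_0$, $n\ge\kappa^{14}$, $\kappa^{23}\le m\le e^{\sqrt\kappa}$ and $MR^3/\epsilon\le\kappa^{7/6}$. For the problems satisfying Assumptions G and $g_0\le LR$, the least worst-case number of evaluations needed to find an $\epsilon$-solution lies between*

$$\Omega\big((\kappa\ln m)^{1/3}(\ln\kappa)^{-1/3}\big)\qquad\text{and}\qquad O\big((\kappa\ln m)^{1/3}\ln^3\kappa\big).$$

*This holds both for deterministic methods and for randomised methods with success probability at least $1/2$.*

*Proof* The hypotheses give $N_*=O((\kappa\ln m)^{1/3})=O(\sqrt\kappa)$ and $g_0R/\epsilon\le\kappa$ in Theorem 1. In Theorem 2 the minimum is attained by its first term. ∎

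For fixed $L>0$, $M$ and $R$, the condition on $M$ holds for all small $\epsilon$. When $m\ge\kappa^{\sqrt\kappa}$, Theorem 2 gives $\Omega(\sqrt\kappa)$. Up to logarithmic factors, this order is already attained without second derivatives [17].

## 5 Conclusion

For smooth convex programs with a sufficiently large polynomial number of variables and constraints, methods that use one Lagrangian Hessian per evaluation have optimal complexity exponent $1/3$. A deterministic sequential cubic regularisation algorithm attains it up to logarithmic factors, without a constraint qualification, and randomisation does not improve it. The unconstrained exponent $2/7$ cannot be retained uniformly in the number of constraints.

These results count evaluations and assume exact solutions of the convex subproblems. We have not optimised the logarithmic factors or the powers $14$ and $23$, and we report no numerical experiments. The arithmetic cost of the algorithm with inexact subproblem solutions remains to be studied.
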